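\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\mW}{\bm{W}}

\title{A Short Proof of the Capacity Bounds\\ for Additive Fine-Tuning with ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large must a side network be in order to change $N$ of a model's $K$ predictions and preserve the others? Sohn, Kwon, An and Lee showed that the answer is $\Theta(N)$ neurons for 2-layer ReLU networks and $\Theta(\sqrt N)$ neurons for 3-layer ReLU networks, with explicit constants. We give a short, self-contained proof of both theorems. For three layers, one construction replaces the three in the original proof, and no memorization theorem is invoked. It rests on two facts: a combination of $r$ fixed ReLUs can vanish at $r$ interlacing points and nowhere else, and four more ReLUs can output prescribed labels on this zero set and zero at all other samples. The construction needs only $\lceil 4\sqrt{N+1}\rceil$ neurons, compared with the earlier $6\sqrt{3N+2}$. When $K>4N$, this is optimal up to an additive constant.
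\end{abstract}

\section{Introduction}

A classical way to measure the expressive power of a neural network is to count the samples that it can fit exactly \citep{baum1988,huang2003,zhang2017,yun2019}. Fine-tuning raises a sparse version of this question. A pre-trained model is already correct on most samples, and one hopes to pay only for those on which it is wrong.

\citet{sohn2024} formalized this question as follows. Let $\{(\vx_i,y_i)\}_{i=1}^K$ be a dataset with distinct inputs $\vx_i\in\R^d$ and labels $y_i\in\R$. A frozen model $f$ fits every sample whose index lies outside a set $T\subseteq[K]=\{1,\dots,K\}$ of size $N$. We seek a side network $g$ such that $f+g$ fits all $K$ samples. In terms of the residual labels $z_i=y_i-f(\vx_i)$, which vanish for $i\notin T$, the requirement is
\begin{equation}\label{eq:fit}
g(\vx_i)=z_i\qquad\text{for all } i\in[K].
\end{equation}
Their main result (Theorem 5.1 there) bounds the number of neurons that a 3-layer ReLU network needs for this task. A companion result (Theorem 4.1 there) treats 2-layer networks.

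The difficult part is the 3-layer upper bound. Its original proof uses three networks, all derived from the memorizing network of \citet{yun2019}, and three auxiliary activation functions. The second-layer weights come from linear systems, for which one must establish both full rank and a null vector with positive weights. A further argument discards most of the unchanged samples and then checks that they are still fitted.

We instead build functions that vanish \emph{only} at changed samples. After scaling, such a function is large at every other sample, however many there are, and this switches off the neurons that it controls. This gives the following.
\begin{itemize}
\item For 2-layer networks, we derive the bounds of \citet{sohn2024} from one hard instance and one interpolation formula (Theorem~\ref{thm:two}).
\item For 3-layer networks, we prove their theorem in full, for all $N$ and $K$ and all real labels, with no loss from rounding (Theorem~\ref{thm:three}). The whole construction consists of Lemma~\ref{lem:zeros} and Proposition~\ref{prop:main}.
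\item As a by-product, the optimal number of neurons for three layers is $4\sqrt N+O(1)$ when $K>4N$ (Proposition~\ref{prop:sharp}). The two theorems do not depend on this result.
\end{itemize}

\section{Related Works}

\paragraph{Fine-Tuning}
The additive model $f+g$ abstracts side-tuning \citep{zhang2020}. The notion of fine-tuning capacity, the bounds that we reprove, and the hard instance with alternating spikes are due to \citet{sohn2024}. They also give an extension to deeper networks, which we do not treat.

\paragraph{Memorization}
Our construction combines two known ideas. The first is due to \citet{baum1988}: a batch of points in general position can be isolated by a hyperplane that contains no other sample. \citet[Proposition~4]{bubeck2020} showed that four ReLUs then assign arbitrary real labels to the batch, and our second layer is a variant of their device. The second idea is the layout of \citet{yun2019}, in which projected samples are cut into consecutive blocks, each second-layer unit serves one sample per block, and a large scaling factor disposes of the other samples. Lemma~\ref{lem:zeros} joins the two ideas. It says that plain ReLU features supply Baum's hyperplanes for this layout, with no general position assumption. For separated inputs and binary labels, \citet{vershynin2020} also maps the data to a feature space and then treats the nonzero labels in batches. Our lower bounds use the standard count of linear pieces \citep{telgarsky2015,yun2019}.

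\paragraph{Piecewise Linear Interpolation}
Interpolation by one hidden layer, including the use of knots that interlace the data, is standard \citep{zhang2017,devore2021}. With two hidden layers, the order $\sqrt N$ can also be reached by representing the entire broken line through the data, which has $O(N)$ knots. \citet[Lemma~3.3]{daubechies2022} represent broken lines by expanding them in a special basis of hat functions and grouping the hats by sign and separation. \citet[Lemma~B.1]{nagler2026} gives a construction with explicit bounds on the weights. A related interpolation lemma of \citet[Lemma~2.2]{shen2019} corrects a residual inductively. Our proof does not need to reproduce the broken line. It involves no change of basis and no residual, and it does no work for the samples with label zero.

\section{Fine-Tuning Capacity}\label{sec:ftc}

Write $\sigma(t)=\max\{t,0\}$, applied entrywise to vectors. Fully-connected (FC) ReLU networks with two and three layers have the forms
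\[
\mW_2\,\sigma(\mW_1\vx+\vb_1)+b_2
\qquad\text{and}\qquad
\mW_3\,\sigma\bigl(\mW_2\,\sigma(\mW_1\vx+\vb_1)+\vb_2\bigr)+b_3 .
\]
The number of neurons $m$ is the sum of the hidden widths. An \emph{$(N,K)$-instance} consists of $K$ distinct inputs $\vx_i\in\R^d$ and real labels $z_i$, at most $N$ of which are nonzero.

\begin{definition}[FTC, \citealp{sohn2024}]
For $L\in\{2,3\}$, let $m_L^\star=m_L^\star(N,K)$ be the least $m$ such that, for every $(N,K)$-instance, some $L$-layer network with at most $m$ neurons satisfies \eqref{eq:fit}. The fine-tuning capacity $N_L^\star=N_L^\star(m,K)$ is the largest $N\le K$ with $m_L^\star(N,K)\le m$.
\end{definition}

Lower bounds on $m_L^\star$ are thus statements about the worst instance. If $N=0$, then $g=0$ needs no neurons. From now on we assume $K\ge3$ and $1\le N\le K$, and we put
\[
M=\min\{3N,\,K-2\}.
\]

It suffices to treat $d=1$. For upper bounds, choose $\va\in\R^d$ orthogonal to none of the finitely many vectors $\vx_i-\vx_j$ with $i\ne j$. The numbers $t_i=\va^\top\vx_i$ are distinct, and a network in $t=\va^\top\vx$ is a network in $\vx$ with the same widths. For lower bounds, place the inputs on a line and restrict the network to that line. We therefore work with real inputs, indexed so that $t_1<\dots<t_K$. Every network is then a continuous function with finitely many affine pieces, and we call a point where its slope changes a \emph{breakpoint}.

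\section{FTC of 2-layer FC ReLU Networks}

\begin{theorem}\label{thm:two}
We have $\min\{3N,K-2\}\le m_2^\star\le\min\{3N,K-1\}$.
\end{theorem}

\begin{remark}
This is Theorem 4.1 of \citet{sohn2024}, with $3N$ in place of $3N+1$ in the upper bound. In particular, $m_2^\star=3N$ when $K\ge 3N+2$.
\end{remark}

\subsection{Proof of Lower Bound on $m_2^\star$}

A 2-layer network with $m$ neurons has at most $m$ breakpoints, so the following lemma gives $m_2^\star\ge M$.

\begin{lemma}\label{lem:hard}
There is an $(N,K)$-instance with labels in $\{-1,0,1\}$ such that every network fitting it has at least $M$ breakpoints.
\end{lemma}

\begin{proof}
Take $t_i=i$. Let $z_{3k}=(-1)^k$ for $1\le k\le\min\{N,K/3\}$, and let all other labels be zero. The increments $\mu_i=z_{i+1}-z_i$ for $1\le i\le M+1$ follow the repeating pattern $0,-1,1,0,1,-1$, so
\[
\mu_1>\mu_2<\mu_3>\mu_4<\cdots .
\]
If $g$ fits the data, then $\mu_i$ is the mean of $g'$ over $(i,i+1)$. Hence this interval contains a point $\xi_i$ with $g'(\xi_i)\ge\mu_i$ if $i$ is odd, and with $g'(\xi_i)\le\mu_i$ if $i$ is even. Then $g'(\xi_i)\ne g'(\xi_{i+1})$, so each of the $M$ disjoint intervals $(\xi_i,\xi_{i+1})$ contains a breakpoint.
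\end{proof}

\subsection{Proof of Upper Bound on $m_2^\star$}

Put $\mu_0=0$ and $\mu_i=(z_{i+1}-z_i)/(t_{i+1}-t_i)$ for $1\le i<K$. The network
\[
g(t)=z_1+\sum_{i=1}^{K-1}(\mu_i-\mu_{i-1})\,\sigma(t-t_i)
\]
has value $z_1$ at $t_1$ and slope $\mu_i$ on $(t_i,t_{i+1})$, so it fits the data. Its $i$-th coefficient vanishes unless a nonzero label has index $i-1$, $i$ or $i+1$. At most $\min\{3N,K-1\}$ terms remain. \qed

\section{FTC of 3-layer FC ReLU Networks}

\begin{theorem}\label{thm:three}
We have
\begin{equation}\label{eq:original}
\sqrt{2M+\tfrac14}-\tfrac12\;\le\; m_3^\star\;\le\;
\min\bigl\{4\sqrt K,\;\; 2\sqrt K+3N,\;\; 6\sqrt{3N+2}\bigr\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:improved}
2\sqrt{M+1}-2\;\le\; m_3^\star\;\le\;
\min\bigl\{\lceil\sqrt{12K-3}\rceil,\;\; N+4,\;\; \lceil4\sqrt{N+1}\rceil\bigr\}.
\end{equation}
\end{theorem}

\begin{remark}
The bounds \eqref{eq:original} are Theorem 5.1 of \citet{sohn2024}. Since $K-2\ge K/3\ge N/3$, they give $m_3^\star=\Theta(\sqrt N)$ uniformly in $K$.
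\end{remark}

Solving \eqref{eq:improved} for $N$ yields bounds on the capacity. The term $m^2/16$ below replaces $m^2/108$ in Corollary 5.2 of \citet{sohn2024}.

\begin{corollary}
For every $m$, we have $N_3^\star\ge\min\{K,\lfloor m^2/16\rfloor-1\}$. If $12K-3\le m^2$, then $N_3^\star=K$. If $K-1>(m+2)^2/4$, then $N_3^\star\le(m^2+4m)/12$.
\end{corollary}

\subsection{Proof of Lower Bound on $m_3^\star$}

Suppose that a network with hidden widths $d_1,d_2$ fits the instance of Lemma~\ref{lem:hard}, and let $m=d_1+d_2$. The breakpoints of the first layer cut the line into at most $d_1+1$ intervals. On each interval, every second-layer neuron has an affine input and so adds at most one breakpoint. Therefore
\[
M\le d_1+(d_1+1)d_2=m+d_1d_2 .
\]
Using $d_1d_2\le\binom m2$ gives $2M\le m^2+m$, which is the lower bound in \eqref{eq:original}. Using $d_1d_2\le m^2/4$ gives the lower bound in \eqref{eq:improved}. \qed

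\subsection{Proof of Upper Bound on $m_3^\star$}

We first record what a second-layer neuron can receive as its input.

\begin{lemma}\label{lem:zeros}
Let $s_1<\tau_1<s_2<\tau_2<\dots<s_r<\tau_r$. The span of $1,\sigma(t-s_1),\dots,\sigma(t-s_r)$ contains
\begin{enumerate}
\item a function with any prescribed values at $\tau_1,\dots,\tau_r$;
\item a function $h$ whose real zeros are exactly $\tau_1,\dots,\tau_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from the constant $1$. For $k=1,\dots,r$ in turn, add the multiple of $\sigma(t-s_k)$ that produces the prescribed value at $\tau_k$. This works because $\sigma(t-s_k)$ is positive at $\tau_k$ and zero at $\tau_1,\dots,\tau_{k-1}$.

Let $h$ be the result when all prescribed values are zero. Then $h=1$ on $(-\infty,s_1]$. If $k<r$ and $h(s_k)\ne0$, then $h$ is affine and not identically zero on $[s_k,s_{k+1}]$. So $\tau_k$ is its only zero there, and in particular $h(s_{k+1})\ne0$. By induction this holds for every $k<r$, and in the same way $\tau_r$ is the only zero on $[s_r,\infty)$.
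\end{proof}

\begin{example}
For $(s_1,\tau_1,s_2,\tau_2)=(1,2,5,6)$ we get $h(t)=1-\sigma(t-1)+4\sigma(t-5)$. Its values at $t=1,\dots,8$ are $1,0,-1,-2,-3,0,3,6$.
\end{example}

The second layer consists of copies of the four-neuron gate
\[
G(h,u,v)=\sigma(h+u)+\sigma(h-u)-\sigma(h+v)-\sigma(h-v),
\]
which satisfies
\begin{equation}\label{eq:gate}
G(h,u,v)=
\begin{cases}
|u|-|v| & \text{if } h=0,\\
0 & \text{if } |h|\ge\max\{|u|,|v|\}.
\end{cases}
\end{equation}
Indeed, in the second case the four arguments of $\sigma$ are either all nonpositive, or all nonnegative, in which case $G=2h-2h$.

\begin{proposition}\label{prop:main}
Let $p,q$ be positive integers. Every instance with at most $pq$ nonzero labels is fitted by a 3-layer network with at most $p+4q$ neurons. If all labels are nonnegative, then $p+3q$ neurons suffice.
\end{proposition}

\begin{proof}
List the inputs with nonzero labels from left to right. Cut the list into at most $p$ consecutive blocks of size $q$, of which only the last may be shorter. Choose a point $s_k$ strictly to the left of block $k$ and strictly to the right of all earlier blocks. The first layer consists of the neurons $\sigma(t-s_k)$.

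For $j\in[q]$, let $C_j$ contain the $j$-th point of each block that has one, and ignore any empty $C_j$. The points of $C_j$ interlace $s_1,\dots,s_{|C_j|}$ as in Lemma~\ref{lem:zeros}. So there are affine combinations $h_j,u_j,v_j$ of the first-layer neurons such that $h_j$ vanishes exactly on $C_j$, and
\[
u_j(t_i)=\sigma(z_i),\qquad v_j(t_i)=\sigma(-z_i)\qquad\text{for } t_i\in C_j .
\]
Multiply $h_j$ by a constant so large that $|h_j|\ge\max\{|u_j|,|v_j|\}$ at each of the finitely many inputs outside $C_j$. By \eqref{eq:gate}, the function $G(h_j,u_j,v_j)$ equals $z_i$ at each $t_i\in C_j$ and equals $0$ at all other inputs. The sets $C_j$ partition the inputs with nonzero labels, so
\[
g=\sum_j G(h_j,u_j,v_j)
\]
fits the data, with at most $4q$ neurons in the second layer. If all labels are nonnegative, take $v_j=0$. The last two terms of each gate then merge into the single neuron $-2\sigma(h_j)$.
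\end{proof}

It remains to choose $p$ and $q$.

\paragraph{Proof of the upper bound in \eqref{eq:improved}:}
The choice $p=N$, $q=1$ gives $N+4$. For the other two bounds, let $c\in\{3,4\}$, $n\ge1$ and $m=\lceil\sqrt{4cn+c^2}\rceil$. Let $q$ be an integer nearest to $m/(2c)$, and put $p=m-cq$. Then
\[
4c\,pq=m^2-(m-2cq)^2\ge m^2-c^2\ge4cn .
\]
Thus $pq\ge n$ and $p+cq=m$, and $p,q$ are positive because $q\ge0$. Taking $(c,n)=(4,N)$ gives $\lceil4\sqrt{N+1}\rceil$. Alternatively, subtract $\min_i z_i$ from all labels and restore it through the output bias. The new labels are nonnegative and at most $K-1$ of them are nonzero, so $(c,n)=(3,K-1)$ gives $\lceil\sqrt{12K-3}\rceil$.

\paragraph{Proof of the upper bound in \eqref{eq:original}:}
We compare the two minima term by term:
\[
\lceil\sqrt{12K-3}\rceil\le4\sqrt K,\qquad
N+4\le2\sqrt K+3N,\qquad
\lceil4\sqrt{N+1}\rceil\le5\sqrt{N+1}\le6\sqrt{3N+2}.
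\]
The first inequality holds because $(4\sqrt K-1)^2-(12K-3)=4(\sqrt K-1)^2\ge0$, and the others because $N,K\ge1$. Theorem~\ref{thm:three} is proved. \qed

\section{Extension to the Sharp Constant}

The construction cannot be improved by more than a few neurons when the changed samples are sparse. To see this, we count upward and downward changes of slope separately.

\begin{proposition}\label{prop:sharp}
If $K>4N$, then $4\sqrt N-4\le m_3^\star\le4\sqrt N+3$.
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:improved} and $\sqrt{N+1}\le\sqrt N+\frac12$. For the lower bound we may assume $N\ge2$. Put $n=\lfloor N/2\rfloor$, so that $8n+1\le K$, and take $t_i=i$. Let $z_{4k-1}=1$ for $1\le k\le n$, let $z_{4k-1}=-1$ for $n<k\le2n$, and let all other labels be zero. Suppose that $g$ fits these data.

For every even $i$ with $2\le i\le4n$, we have $z_{i-1}-2z_i+z_{i+1}=1$. So $g$ is not concave on $[i-1,i+1]$, and its slope increases at some breakpoint in $(i-1,i+1)$. This gives $2n$ such breakpoints in $I=(1,4n+1)$.

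Let $a$ be the number of first-layer neurons with a breakpoint in $I$, and let $b$ be the number of second-layer neurons with positive output weight. The first layer cuts $I$ into at most $a+1$ intervals. Inside each of them, the remaining second-layer neurons contribute a concave function, so the slope of $g$ increases at most $b$ times. Hence $2n\le a+(a+1)b$. It follows that $(a+1)(b+1)\ge2n+1\ge N$, and therefore $a+b\ge2\sqrt N-2$.

Now apply the same argument to $-g$ on $(4n+1,8n+1)$. It counts first-layer neurons with a breakpoint in this second interval, and second-layer neurons with negative output weight in $g$. None of these was counted before, so $g$ has at least $4\sqrt N-4$ neurons.
\end{proof}

\section{Conclusion}

We reproved the 2-layer and 3-layer capacity bounds of \citet{sohn2024} from first principles. In the 3-layer construction, the first layer makes each batch of changed samples the exact zero set of a function, and the second layer writes the labels on that zero set. The unchanged samples affect only a scaling factor, which explains why the number of neurons does not grow with $K$. The resulting count is optimal up to an additive constant for $K>4N$. We have not determined the optimal leading constant when a larger fraction of the labels changes.

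\end{document}
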